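# A Quasi-Polynomial Derivative-Free Method for Complementarity Problems with Delta-Convex Uniform P-Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the nonlinear complementarity problem in $n$ variables for a uniform $P$-function that need be neither smooth nor monotone. The function is assumed to be Lipschitzian and delta-convex on a bounded set that contains the solution. Let $\chi$ be the sum of the two corresponding constants divided by the modulus of the $P$-property. We give a randomized method which, in exact arithmetic and from function values alone, reaches relative accuracy $\varepsilon$ after an expected number of $(2n\chi)^{O(\log 2n)}\log(2/\varepsilon)$ evaluations. A bound of the same form holds for systems of equations given by bi-Lipschitz delta-convex maps. The proof shows that, at a quasi-polynomially small scale, such a map is nearly affine in all directions but one along the preimage of a random segment. An example shows that the logarithmic exponent in the underlying estimate is necessary for this class of maps.

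**Mathematics Subject Classifications (2020).** 90C33, 90C56, 65H20, 65Y20.

**Key words:** Nonlinear complementarity problem, uniform $P$-function, delta-convex mapping, derivative-free method, complexity.

## 1. Introduction

Let $F:\mathbb R^n_+\to\mathbb R^n$ be continuous. The nonlinear complementarity problem, NCP for short, asks for a point $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1}$$

We write $\|\cdot\|$ for the Euclidean norm and $B(x,r)$ for a closed ball. The map $F$ is a *uniform $P$-function* with modulus $\lambda>0$ if

$$\max_{1\le i\le n}(x_i-y_i)(F_i(x)-F_i(y))\ge\lambda\|x-y\|^2\qquad\text{for all }x,y\ge 0. \tag{2}$$

Moré [13] proved that (1) then has exactly one solution. Jiang [8] studied when a solution can be found by minimizing a merit function, and obtained the following.

**PROPOSITION 1** ([8]). *Let $F$ be locally Lipschitzian on $\mathbb R^n$. Every directional stationary point of the implicit Lagrangian (with parameter $\alpha>1$) or of the Fischer–Burmeister merit function solves the NCP, provided that, on $\mathbb R^n$, either*

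*(i) $F$ is directionally differentiable and strongly monotone, or*

*(ii) $F$ is a differentiable uniform $P$-function.*

Part (i) gives up smoothness and part (ii) gives up monotonicity. The derivative-free algorithm of [8] needs both properties, and its extension to nonsmooth functions is suggested there. We ask whether the NCP can be solved efficiently from function values when both are given up at once.

The known results leave this open. The descent methods of Fischer [6] and Tawhid [19] for nonsmooth problems come with asymptotic convergence theorems. The Newton methods of Pang [15] and Ralph [16] solve a nonsmooth model at every iteration, and for a piecewise linear homogeneous map this model can be the original problem. The homotopy method of Katzenelson [10] and Fujisawa and Kuh [7] visits linear pieces one at a time, and pivoting paths can be exponentially long [14]. Nested bisection, as used for contractions in [5], is exponential in $n$.

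General nonsmooth minimization does not settle the matter either. It efficiently finds points at which a convex combination of nearby gradients is small [11, 21], whereas getting close to an approximately stationary point can take exponentially many queries [12]. Convex combinations are a poor guide here, because the Jacobians of a uniform $P$-function can have a singular average (Example 1 below).

We measure nonsmoothness as Veselý and Zajíček do [20]. A map $F$ on a convex set $X$ is *controlled* by $g$ if $u^TF+g$ is convex on $X$ for every $\|u\|\le1$. We call $F$ *$V$-delta-convex* if it is controlled by a convex $V$-Lipschitzian function $g$. Such a $g$ extends to $\mathbb R^n$ with the same constant, so we always regard it as defined there. Delta-convex maps are directionally differentiable in the interior of $X$. For $X\subseteq B(0,R)$ they include the following.

- If $\nabla F$ is $H$-Lipschitzian, take $g=\frac H2\|x\|^2$ on $X$ and $V=HR$.
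- If each $F_i$ is a difference of two convex $L_0$-Lipschitzian functions, take the sum of all these functions and $V=2nL_0$. This covers sums of maxima and minima of functions with Lipschitzian gradients.
- If each $F_i$ is a continuous selection of affine $L_0$-Lipschitzian functions $\ell_{i1},\dots,\ell_{ik}$, take $g=\sum_i\sum_{a<b}|\ell_{ia}-\ell_{ib}|$ and $V=nk^2L_0$. The map $F$ itself may have $k^n$ pieces.

Our main result is the following.

**THEOREM 1.** *Let $F$ be a continuous uniform $P$-function on $\mathbb R^n_+$ with modulus $\lambda$ and $F(0)\ne0$, and let $x^*$ solve the NCP. Suppose that $F$ is $L$-Lipschitzian and $V$-delta-convex on*

$$X=\{x\ge0:\ \|x\|\le4\|F(0)\|/\lambda\}.$$

*Put $\chi=(L+V)/\lambda$ and $\kappa=\lceil100n\chi^2\rceil$. There is a randomized method which, given $\lambda$, $\chi$ and $\varepsilon\in(0,1)$, stops with probability one and returns $x\ge0$ with $\|x-x^*\|\le\varepsilon\|F(0)\|/\lambda$. Its expected number of evaluations of $F$ is at most*

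$$\kappa^{\,56\lceil\log_2n\rceil+128}\,\lceil\log_2(1/\varepsilon)\rceil. \tag{3}$$

The method uses exact real arithmetic and uniform random samples, with $O(n^2)$ operations per evaluation on average. It has no access to derivatives, to the pieces of $F$, or to the control function. To our knowledge, (3) is the first bound for this class that is subexponential in $n$ whenever $\chi$ is polynomial in $n$. The constants are not optimized, and we make no claim about practical speed.

Section 2 reduces the NCP to a bi-Lipschitz delta-convex equation. Section 3 contains the main estimate. A random point is unlikely to lie near many independent kinks, but a homotopy method visits *preimages* of random points, and the two distributions can differ by a factor exponential in $n$. We show that locally the factor is exponential only in the number of independent kinks nearby. Each polynomial reduction of scale then halves this number, in the sense of exponential moments. Section 4 presents the method and proves Theorem 1. Section 5 shows that the order of the exponent in the main estimate cannot be lowered.

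Several ingredients have precedents. Random homotopies were used by Chow, Mallet-Paret and Yorke [4], and Renegar [17] studied the average cost of piecewise linear path following. Sampling derivatives near a kink is the idea of gradient sampling [2]. Lemma 1 is a finite-scale relative, with explicit dependence on $n$, of the estimates for singular sets of convex functions in [1], in the spirit of quantitative stratification [3].

## 2. The Equivalent Equation

We first illustrate why averaging does not reduce the problem to the smooth case.

**EXAMPLE 1.** On $\mathbb R^2$ let $\alpha(x)=\max\{0,\min(x_1,x_2)\}$ and $\beta(x)=\min\{0,\max(x_1,x_2)\}$, and put

$$F(x)=(x_1+4\alpha(x),\ x_2+4\beta(x)).$$

To check (2), let $d=x-y$ and assume by symmetry that $d_1\ge|d_2|$. If $d_2\ge-d_1/8$ or $\alpha(x)\ge\alpha(y)$, the first product in (2) is at least $d_1^2/2$. Otherwise $x_1\ge y_1>0$, so $\beta(x)=\beta(y)=0$ and the second product is $d_2^2\ge d_1^2/64$. Hence $F$ is a uniform $P$-function. Its Jacobians near the origin include

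$$I,\qquad\begin{pmatrix}1&4\\0&1\end{pmatrix},\qquad\begin{pmatrix}1&0\\4&1\end{pmatrix},$$

and their combination with weights $\frac12,\frac14,\frac14$ is singular.

The method will solve an equation $\Phi(x)=0$ from a starting point $x^0$ under the following hypothesis.

**ASSUMPTION A.** The map $\Phi$ is a homeomorphism of $\mathbb R^n$, $\rho_0=\|\Phi(x^0)\|>0$, and $\kappa\ge\max\{n,100\}$ is an integer. On a convex set $\Omega$ containing the level set $\{x:\|\Phi(x)\|\le3\rho_0\}$, the map $\Phi$ is $\kappa$-delta-convex and

$$\|x-y\|\le\|\Phi(x)-\Phi(y)\|\le\kappa\|x-y\|. \tag{4}$$

Under this assumption $\sqrt n\le\kappa/10$. Moreover, $\|\Phi\|$ grows at rate at most $\kappa$ along a segment until it leaves the level set, so

$$\|\Phi(y)\|\le2\rho_0\quad\Longrightarrow\quad B(y,\rho_0/\kappa)\subseteq\Omega. \tag{5}$$

We pass from the NCP to an equation by Robinson's normal map [18]. Here $x_+$ denotes the componentwise positive part of $x$.

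**PROPOSITION 2.** *Under the hypotheses of Theorem 1, let*

$$G(x)=\lambda^{-1}F(x_+)+x-x_+.$$

*Then $\Phi=3\chi G$ satisfies Assumption A with $x^0=0$ and $\kappa=\lceil100n\chi^2\rceil$. Furthermore, $\|x_+-x^*\|\le\|G(x)\|$ for all $x$.*

*Proof.* After dividing $F$ by $\lambda$, we may assume $\lambda=1$. Then $\chi=L+V\ge1$.

The equation $G(x)=b$ holds exactly when $x=v-F(v)+b$ for a solution $v$ of the NCP for $F-b$, and in that case $v=x_+$. By Moré's theorem $G$ is a continuous bijection. By invariance of domain it is a homeomorphism.

For two points $x,y$ put

$$p=x_+-y_+,\qquad q=x-y-p,\qquad w=G(x)-G(y)=F(x_+)-F(y_+)+q.$$

Since $p_iq_i\ge0$ for every $i$, (2) gives $\|p\|^2\le\max_ip_iw_i$. Thus $\|p\|\le\|w\|$. The choice $y=G^{-1}(0)$ proves the last assertion. The choice $y=0$ shows that the level set in Assumption A lies in the convex set $\Omega=\{x:x_+\in X\}$.

For $x,y\in\Omega$ we have $\|q\|\le\|w\|+L\|p\|$. Therefore

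$$\|x-y\|\le(L+2)\|w\|\le3\chi\|w\|,\qquad \|w\|\le(L+1)\|x-y\|,$$

which gives (4).

Let $g$ control $F$ on $X$, and let $\|u\|\le1$. The function $u^TF(v)+g(v)+\chi\sum_iv_i$ is convex and nondecreasing on $X$, so its composition with $x\mapsto x_+$ is convex on $\Omega$. The function $u^T(x-x_+)+\sum_i(x_i)_+$ is also convex. Hence $G$ is controlled on $\Omega$ by

$$g(x_+)+(\chi+1)\sum_i(x_i)_+.$$

This function is convex and $3\sqrt n\chi$-Lipschitzian, and $9\sqrt n\chi^2\le\kappa$. $\square$

## 3. The Rank of the Kinks

In this section and the next, Assumption A is in force, and $g$ is a convex $\kappa$-Lipschitzian function on $\mathbb R^n$ that controls $\Phi$ on $\Omega$. Put $\delta=\kappa^{-6}$ and

$$C(x,r)=\operatorname{conv}\bigcup\{\partial g(y):y\in B(x,\kappa^6r)\}.$$

This is a compact convex subset of $B(0,\kappa)$. Define the *rank* $K(x,r)\in\{0,\dots,n\}$ as the largest dimension of a Euclidean ball of radius $\delta$ contained in $C(x,r)$. Since $\partial g$ is bounded and has a closed graph, the sets $\{x:K(x,r)\ge j\}$ are closed. The rank is used only in the analysis.

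We first show that a large rank is rare.

**LEMMA 1.** *Let $z$ be a random vector with independent coordinates, each having a density bounded by $1/s$. Then for $r>0$ and $j\ge1$,*

$$\Pr\{K(z,r)\ge j\}\le(\kappa^{24}r/s)^j.$$

*Proof.* For $I\subseteq\{1,\dots,n\}$ with $|I|=j$, let $E_I$ be the closed set of those $x$ for which the projection of $C(x,r)$ on $\mathbb R^I$ contains a $j$-dimensional ball of radius $\delta/n$.

These sets cover $\{x:K(x,r)\ge j\}$. Indeed, let the orthonormal columns of an $n\times j$ matrix $U$ span the directions of a $j$-dimensional ball of radius $\delta$ in $C(x,r)$. Choose the rows $I$ that maximize $|\det U_I|$. By Cramer's rule, all entries of $UU_I^{-1}$ are at most $1$ in absolute value. Thus $\|U_I^{-1}\|=\|UU_I^{-1}\|\le n$, and $x\in E_I$.

Fix $I$ and the coordinates outside $I$. Let $\varphi$ be the restriction of $g$ to this slice, and let $x$ be a point of $E_I$ in the slice. The subgradient inequality and the Lipschitz bound give

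$$g(x+w)\ge g(x)+p^Tw-2\kappa^7r\qquad(p\in C(x,r),\ w\in\mathbb R^n).$$

Let $D_x\subseteq\mathbb R^I$ be the ball of radius $\delta/(2n)$ concentric with the ball in the definition of $E_I$. For $q\in D_x$ and $0\ne w\in\mathbb R^I$, choose $p$ with projection $q+\delta w/(2n\|w\|)$. We obtain

$$\varphi(x_I+w)-q^Tw\ge\varphi(x_I)+\frac{\delta}{2n}\|w\|-2\kappa^7r.$$

Hence $v\mapsto\varphi(v)-q^Tv$ attains its minimum, and all its minimizers lie within $R=4\kappa^{14}r$ of $x_I$.

It follows that $D_x$ and $D_{x'}$ are disjoint whenever two such points satisfy $\|x-x'\|>2R$. All these balls lie in a ball of radius $\kappa$. A maximal family of points of the slice of $E_I$ with mutual distances greater than $2R$ therefore has at most $(2n\kappa/\delta)^j\le(2\kappa^8)^j$ members. The cubes of side $4R$ centred at them cover that slice, so its measure is at most $(32\kappa^{22}r)^j$.

Conditioning on the coordinates outside $I$ gives $\Pr\{z\in E_I\}\le(32\kappa^{22}r/s)^j$. There are at most $\kappa^j$ choices of $I$, and $32\le\kappa$. $\square$

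Next we show that $\Phi$ is nearly affine in all but $K(x,r)$ directions. By Rademacher's theorem and (4), $\nabla\Phi$ exists almost everywhere in the interior of $\Omega$, and its singular values lie in $[1,\kappa]$.

**LEMMA 2.** *Suppose $B(x,\kappa^6r)\subseteq\Omega$. There is a subspace $W$ of codimension at most $K(x,r)$ with the following properties. If $J,J'$ are Jacobians of $\Phi$ at points of $B(x,r)$, and $z,z'\in B(x,r)$, then*

*(i) $\|(J-J')v\|\le\kappa^{-4}\|v\|$ for all $v\in W$,*

*(ii) $|\det J'|\le2\kappa^{K(x,r)}|\det J|$,*

*(iii) $\|\Phi(z)-\Phi(z')-J(z-z')\|\le\kappa^{-4}\|z-z'\|+2\kappa\operatorname{dist}(z-z',W)$.*

*Proof.* By John's theorem [9], applied in the affine hull of $C(x,r)$, there is an ellipsoid $E$ with centre $c$ such that $E\subseteq C(x,r)\subseteq c+n(E-c)$. At most $K(x,r)$ of its semi-axes have length $\delta$ or more. Let $W$ be the orthogonal complement of those axes. For a unit vector $v\in W$,

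$$|v^T(p-p')|\le2n\delta\qquad(p,p'\in C(x,r)).$$

Let $J=\nabla\Phi(y)$ and $J'=\nabla\Phi(y')$, and put $t=\kappa^6r/2$. The segment from $y$ to $y+tv$ lies in $B(x,\kappa^6r)$. The convexity of $u^T\Phi+g$ on it, for all unit vectors $u$, gives

$$\|\Phi(y+tv)-\Phi(y)-tJv\|\le g(y+tv)-g(y)-tg'(y,v)\le2n\delta t,$$

where $g'(y,v)$ is the directional derivative. The same holds at $y'$. Subtracting and using (4), we find

$$\|(J-J')v\|\le4n\delta+\frac{2\kappa\|y-y'\|}{t}\le12\kappa^{-5}\le\kappa^{-4}.$$

This proves (i).

The matrix $J^{-1}J'$ stretches vectors of $W$ by at most $1+\kappa^{-4}$, and all vectors by at most $\kappa$. Hadamard's inequality in an orthonormal basis adapted to $W$ proves (ii), because $(1+\kappa^{-4})^n\le2$.

By (i), $\|(J'-J)d\|\le\kappa^{-4}\|d\|+2\kappa\operatorname{dist}(d,W)$ for every $d$. Integration along segments proves (iii) for almost all pairs $z,z'$, and continuity proves it for the rest. $\square$

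We now transfer Lemma 1 from the domain of $\Phi$ to its range. Put

$$m=\lceil\log_2n\rceil,\qquad\Lambda=\kappa^{28m+32}.$$

**PROPOSITION 3.** *Let $b$ be uniformly distributed in a ball $B(c,\sigma)\subseteq B(0,2\rho_0)$, where $0<\sigma\le\rho_0/2$. Then for $r>0$ and $j\ge1$,*

$$\Pr\{K(\Phi^{-1}(b),r)\ge j\}\le24\kappa\,(\Lambda r/\sigma)^j.$$

*Proof.* Take nested grids of half-open cubes with sides $s_k=\kappa^{-8-28k}\sigma$, for $k=0,\dots,m$. Let $Y$ be the union of the cubes of side $s_0$ that meet $\Phi^{-1}(B(c,\sigma))$.

Every $x\in Y$ is within $\kappa s_0$ of this preimage. Hence $B(x,\kappa^7s_0)\subseteq\Omega$ by (5), and $\Phi(Y)\subseteq B(c,(1+1/n)\sigma)$ by (4). For Borel sets $E\subseteq Y$ define

$$\mu(E)=\operatorname{vol}\Phi(E)=\int_E|\det\nabla\Phi|\,dx.$$

Then $\mu(Y)\le3\operatorname{vol}B(c,\sigma)$.

Put $K_k(x)=K(x,\kappa s_k)$, and let $Q\subseteq Y$ be a grid cube of side $s_k$. For every $x\in Q$ we have $Q\subseteq B(x,\kappa s_k)$. By Lemma 2(ii), the density of $\mu$ on $Q$ is therefore at most $2\kappa^{K_k(x)}\mu(Q)/\operatorname{vol}Q$. Averaging this bound over $x\in Q$ with respect to $\mu$, we obtain, for every Borel function $f\ge0$,

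$$\int_Qf\,d\mu\le2\left(\frac1{\operatorname{vol}Q}\int_Qf\,dx\right)\int_Q\kappa^{K_k}\,d\mu. \tag{6}$$

For $k<m$ apply (6) to $f=\kappa^{2K_{k+1}}$. By Lemma 1, the fraction of the volume of $Q$ on which $K_{k+1}\ge i$ is at most $(\kappa^{25}s_{k+1}/s_k)^i=\kappa^{-3i}$. The average of $f$ over $Q$ is thus at most $\sum_{i\ge0}\kappa^{-i}\le2$. Let

$$a_k=\frac1{\mu(Y)}\int_Y\kappa^{K_k}\,d\mu.$$

Summing over $Q$ and using the Cauchy–Schwarz inequality, we get

$$a_{k+1}^2\le\frac1{\mu(Y)}\int_Y\kappa^{2K_{k+1}}\,d\mu\le4a_k.$$

Equivalently, $a_{k+1}/4\le(a_k/4)^{1/2}$. Since $a_0\le\kappa^n$ and $2^m\ge n$, it follows that $a_m\le4\kappa$.

Finally, apply (6) with $k=m$ to the indicator function of $\{x:K(x,r)\ge j\}$. By Lemma 1, its average over each cube is at most $(\kappa^{24}r/s_m)^j=(\Lambda r/\sigma)^j$. Therefore

$$\mu\{x\in Y:K(x,r)\ge j\}\le2(\Lambda r/\sigma)^ja_m\,\mu(Y)\le24\kappa(\Lambda r/\sigma)^j\operatorname{vol}B(c,\sigma).\qquad\square$$

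## 4. The Convergence of a Derivative-Free Method

The method follows the preimage of a random segment. The case $j=2$ of Proposition 3 will show that this path is likely to avoid all points of rank two or more. Points of rank one must be crossed, and this is done by Newton steps from random points.

A *trial* with data $(x,b,h)$ is the following computation. Draw $z$ uniformly from the cube with centre $x$ and side $2\kappa h$. With $\tau=\kappa^{-28}h$ and the coordinate vectors $e_1,\dots,e_n$, form the matrix $A$ with columns

$$\frac{\Phi(z+\tau e_i)-\Phi(z)}{\tau},\qquad i=1,\dots,n.$$

If $A$ is nonsingular, compute

$$x'=z-A^{-1}(\Phi(z)-b).$$

The trial *succeeds*, with result $x'$, if $A$ is nonsingular and $\|\Phi(x')-b\|\le h$. It takes at most $n+2$ evaluations and $O(n^3)$ operations.

**LEMMA 3.** *Let $\|b\|\le2\rho_0$, $y=\Phi^{-1}(b)$ and $0<h\le\kappa^{-9}\rho_0$. If $\|\Phi(x)-b\|\le2h$ and $K(y,\kappa^2h)\le1$, then a trial with data $(x,b,h)$ succeeds with probability at least $\kappa^{-5}$.*

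*Proof.* The points $x$ and $y$ lie in the level set of Assumption A. Thus $\|x-y\|\le2h$ and

$$\|z-y\|\le\sqrt n\kappa h+2h\le\kappa^2h/5.$$

By (5), Lemma 2 applies to $B(y,\kappa^2h)$ and to its subset $B(z,\tau)$. Let $W$ be the subspace for the first ball, and choose a unit vector $e$ with $e^\perp\subseteq W$. Consider the two events

$$K(z,\tau)=0,\qquad|e^T(z-y)|\le\kappa^{-3}h. \tag{7}$$

By Lemma 1, the first fails with probability at most $\kappa^{24}\tau/(2\kappa h)\le\kappa^{-5}$.

For the second, let $f$ be the density of $e^T(z-x)$. It is even and log-concave, hence nonincreasing on $[0,\infty)$. Some coordinate of $e$ has absolute value at least $n^{-1/2}$, so $f\le\sqrt n/(2\kappa h)\le1/(20h)$. Its support has length at most $\kappa^2h/5$. Consequently

$$1\le\frac{6h}{20h}+\frac{\kappa^2h}5f(3h),$$

and $f\ge1/(\kappa^2h)$ on $[-3h,3h]$. Since $|e^T(y-x)|\le2h$, the second event has probability at least $2\kappa^{-5}$. Both events therefore occur with probability at least $\kappa^{-5}$.

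Assume (7), and let $J$ be a Jacobian of $\Phi$ at a point of $B(z,\tau)$. Lemma 2(iii) on that ball gives $\|A-J\|\le\sqrt n\kappa^{-4}\le\kappa^{-3}/10$. In particular $A$ is nonsingular and $\|A^{-1}\|\le2$. Lemma 2(iii) on $B(y,\kappa^2h)$ gives

$$\|\Phi(z)-b-J(z-y)\|\le\kappa^{-4}\|z-y\|+2\kappa^{-2}h\le3\kappa^{-2}h.$$

Hence

$$\|x'-y\|\le2\|\Phi(z)-b-A(z-y)\|\le\frac{6h}{\kappa^2}+\frac h{25\kappa}\le\frac h\kappa,$$

and (4) shows that the trial succeeds. $\square$

**ALGORITHM 1.**

*Step 1.* Let $x^0$ and $\varepsilon\in(0,1)$ be given. Set $N=\kappa^{55}\Lambda^2$ and $k=0$.

*Step 2.* Let $\rho=\|\Phi(x^k)\|$. If $\rho\le\varepsilon\rho_0$, return $x^k$.

*Step 3.* Draw $z^0$ uniformly from the cube with centre $x^k$ and side $\kappa^{-3}\rho$. Independently, draw $\xi$ uniformly from $B(0,\rho/4)$. Set

$$h=\frac{2\rho}N,\qquad b^i=\Big(1-\frac iN\Big)\Phi(z^0)+\frac iN\xi\quad(0\le i\le N).$$

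*Step 4.* For $i=1,\dots,N$, repeat independent trials with data $(z^{i-1},b^i,h)$ until one succeeds, and call its result $z^i$. Abandon this step if it is unfinished after $\kappa^6N$ trials in all.

*Step 5.* Set $x^{k+1}=z^N$ if Step 4 was finished, and $x^{k+1}=x^k$ otherwise. Increase $k$ by one and go to Step 2.

**THEOREM 2.** *Under Assumption A, Algorithm 1 stops with probability one and returns a point with $\|\Phi(x)\|\le\varepsilon\|\Phi(x^0)\|$. Its expected number of evaluations of $\Phi$ is bounded by (3).*

*Proof.* Whenever Step 4 is finished, $\|\Phi(x^{k+1})\|\le\rho/4+h\le\rho/2$. In particular $\rho\le\rho_0$ throughout. We show that Step 4 is finished with probability at least $1-3/\kappa$, whatever happened in earlier iterations.

By (4) and (5), $\|\Phi(z^0)\|\le(1+1/\kappa)\rho$. Hence $\|b^i\|\le2\rho$ and $\|b^i-b^{i-1}\|\le h$. Every trial in Step 4 thus starts from a point with $\|\Phi(z^{i-1})-b^i\|\le2h$. Put $y^i=\Phi^{-1}(b^i)$. We claim that, with probability at least $1-2/\kappa$,

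$$K(y^i,\kappa^2h)\le1\qquad(1\le i\le N). \tag{8}$$

First let $i/N\le\kappa^{-23}$. By Lemma 1, $K(z^0,\kappa^{-28}\rho)=0$ except with probability at most $1/\kappa$. Since $\|y^i-z^0\|\le2\kappa^{-23}\rho$, we have

$$B(y^i,\kappa^8h)\subseteq B(z^0,\kappa^{-22}\rho).$$

Thus $K(y^i,\kappa^2h)=0$ for all these indices, outside that one exceptional event.

Now let $i/N>\kappa^{-23}$. Given $z^0$, the point $b^i$ is uniform in a ball contained in $B(0,2\rho_0)$, whose radius lies between $\kappa^{-24}\rho$ and $\rho/4$. Proposition 3 gives

$$\Pr\{K(y^i,\kappa^2h)\ge2\}\le24\kappa\left(\frac{2\kappa^{26}\Lambda}N\right)^2\le\frac1{\kappa N}.$$

Summation over $i$ proves the claim.

The event (8) depends only on $z^0$ and $\xi$. When it holds, Lemma 3 shows that Step 4, run without its limit, needs at most $\kappa^5N$ trials in expectation. By Markov's inequality it is abandoned with probability at most $1/\kappa$.

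Each iteration therefore at least halves the residual with probability at least $1-3/\kappa>1/2$. The expected number of iterations is at most $2\lceil\log_2(1/\varepsilon)\rceil$. Each of them uses at most

$$2+(n+2)\kappa^6N\le\kappa^8N=\kappa^{56m+127}$$

evaluations, and (3) follows. $\square$

*Proof of Theorem 1.* Apply Algorithm 1 to the map $\Phi$ of Proposition 2, and return the positive part of its output $x$. One value of $\Phi$ costs one value of $F$, and

$$\|x_+-x^*\|\le\|G(x)\|\le\varepsilon\|G(0)\|=\varepsilon\|F(0)\|/\lambda.\qquad\square$$

**REMARK.** Theorem 2 does not use the $P$-property. After scaling, it applies to any bi-Lipschitz map of the form $Ax+B|Cx+c|$, with the absolute value taken componentwise. Nothing is assumed about sign patterns of $Cx+c$ that do not occur, or about convex combinations of the Jacobians.

## 5. The Sharpness of the Exponent

The factor $\log n$ in (3) comes entirely from Proposition 3. The next result shows that $\Lambda$ cannot be replaced there by $\kappa^{o(\log n)}$.

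**PROPOSITION 4.** *Let $n=2^m$ with $m\ge2$. There is $c_n>0$ with the following property. For arbitrarily large $\kappa$ there are $\Phi$ and $x^0$ satisfying Assumption A, and positive numbers $\sigma\le\rho_0/2$ and $r\le\kappa^{-m/4}\sigma$, such that a uniform point $b\in B(0,\sigma)$ satisfies*

$$\Pr\{K(\Phi^{-1}(b),r)\ge1\}\ge c_n.$$

*Proof.* All implied constants depend only on $n$, and derivative bounds are meant almost everywhere. We fold a thin planar strip so that it fills a fixed area, and then combine such folds along a binary tree.

*The planar map.* Let $M$ be a large multiple of $3$. As $a$ goes from $-1$ to $1$, let $(\gamma(a),f(a))$ run $M/3$ times, at speed $M$, round the polygon

$$(0,0),\ (1,0),\ (1,1),\ (-1,1),\ (-1,0),\ (0,0).$$

Put $\gamma=f=0$ for $|a|>1$. Let $E$ be the set of parameters on the vertical sides. It has measure $2/3$. On $E$ we have $|\gamma|=1$ and $f'=M\gamma$, and elsewhere $f'=0$.

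Let $\psi(t)$ be the point of $[-1/(2M),1/(2M)]$ nearest to $t$. Let $\omega(t)$ be $1$ for $|t|\le1$, zero for $|t|\ge3$, and linear in between. Define

$$S(a,t)=\big(a-\psi(t)\gamma(a),\ t+\omega(t)f(a)\big),\qquad
\nabla S=\begin{pmatrix}1-\psi\gamma'&-\psi'\gamma\\ \omega f'&1+\omega'f\end{pmatrix}.$$

The diagonal entries lie in $[1/2,3/2]$, and $\det\nabla S\ge1/4+\psi'|f'|$. The first component increases with $a$ at rate at least $1/2$. Along its level curves, the second increases with $t$ at rate at least $1/2$. So $S$ is a bi-Lipschitz homeomorphism. It has three further properties.

(a) $\partial_aS=O(M)$ and $\partial_tS=O(1)$. The matrix $(\nabla S)^{-1}$ is $O(M)$, and it is $O(1)$ where $|t|<1/(2M)$.

(b) If $S(a,t)=(p,q)$ and $\max\{|p|,|q|\}\ge4$, then $t=q$.

(c) $S$ is controlled by $g_1(a)+g_2(t)$, where $g_1$ is $O(M^2)$-Lipschitzian and $g_2$ is $O(1)$-Lipschitzian.

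Properties (a) and (b) are read off the formulas. For (c), note that $S$ is bilinear on the cells of a grid with $O(M)$ vertical and six horizontal lines. Its mixed derivative has norm at most $M$ and vanishes outside $[-1,1]\times[-3,3]$. Take $g_1''=M^2$ on $[-1,1]$ and $g_2''=1$ on $[-3,3]$, with zero second derivatives elsewhere. Then add kinks of size $O(M)$ on the vertical lines and $O(1)$ on the horizontal lines, to dominate the jumps of $\nabla S$.

*The tree.* Put $r_l=(8M)^{1-l}$ and $w_l=4(8M)^{-l}$, so that $w_{l-1}=4r_l$ and $w_l=r_l/(2M)$. Define homeomorphisms $\Phi_l$ of $\mathbb R^{2^l}$ by $\Phi_0(t)=t$ and

$$\Phi_l(x,x',a,t)=\big(\Phi_{l-1}(x,p),\ \Phi_{l-1}(x',q)\big),\qquad(p,q)=r_lS(a/r_l,t/r_l).$$

By (a) and induction, $\Phi_l$ is $O(M)$-Lipschitzian, and $O(1)$-Lipschitzian in its last variable.

It also has a control function that is $O(M^2)$-Lipschitzian, and $O(1)$-Lipschitzian in the last variable. The induction step uses (c) and the following rule. If $\varphi(x,p)$ is convex and $D$-Lipschitzian in $p$, and $p(z)$ is controlled by $\tilde g$, then $\varphi(x,p(z))+D\tilde g(z)$ is convex. This is seen by writing $\varphi$ as the supremum of its supporting affine functions.

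Let $t_l$ be the last component of $\Phi_l^{-1}$. We claim that $\nabla t_l=O(M)$, and that $\nabla t_l=O(1)$ where $|t_l|<w_l$. In the induction step, $p$ and $q$ are two copies of $t_{l-1}$. If $|p|,|q|<w_{l-1}$, their gradients are $O(1)$ and (a) applies. Otherwise $t_l=q$ by (b), and the claim is inherited because $w_l<w_{l-1}$. Together with (a), the claim shows that $\Phi_l^{-1}$ is $O(M^2)$-Lipschitzian.

Hence, for a suitable constant $D_0$, the map $\Phi=D_0M^2\Phi_m$ satisfies Assumption A with $\Omega=\mathbb R^n$ and an integer $\kappa$ of exact order $M^4$. Put $\sigma=4\sqrt nD_0M^2$, and choose $x^0$ with $\rho_0\ge2\sigma$.

*The volume.* Let $Z_0$ be the one-point space $\mathbb R^0$, and put

$$Z_l=Z_{l-1}\times Z_{l-1}\times r_lE,\qquad T_l=Z_l\times(-w_l,w_l).$$

On $r_lE\times(-w_l,w_l)$ the rescaled planar map has determinant $1+M$ and takes values in $(-w_{l-1},w_{l-1})^2$. By induction, $|\det\nabla\Phi_l|$ is constant on $T_l$ and $\Phi_l(T_l)\subseteq[-4,4]^{2^l}$. The volumes $v_l$ of these images satisfy $v_0=8$ and

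$$v_l=\Big(\frac{v_{l-1}}{2w_{l-1}}\Big)^2\cdot\frac{2r_l}3\cdot2w_l(1+M)\ge\frac{v_{l-1}^2}{96}.$$

So $\Phi(T_m)$ fills at least a fraction $2c_n>0$ of $B(0,\sigma)$, with $c_n$ independent of $M$. Yet $T_m$ lies in a slab of thickness $2w_m$.

Put $r=\theta w_m$ for a constant $\theta$, and cover $T_m$ by the cubes of a grid of side $r/\sqrt n$ that meet it. Since $\Phi$ is $O(M^3)$-Lipschitzian and $m\ge2$, their images lie in $B(0,2\sigma)$ for large $M$. If such a cube $Q$ contains a point with $K(x,r)=0$, then Lemma 2(ii) gives

$$\operatorname{vol}\Phi(Q\cap T_m)\le\frac{4\sqrt n}\theta\operatorname{vol}\Phi(Q).$$

For $\theta=2^{n+2}\sqrt n/c_n$, the points of $T_m$ of rank zero therefore account for at most a fraction $c_n$ of $B(0,\sigma)$. The remaining points account for at least $c_n$. Finally, $r/\sigma=O(M^{-m-2})$, which is at most $\kappa^{-m/4}$ for large $M$. $\square$

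**REMARK.** Proposition 4 concerns the estimate of Section 3 for general bi-Lipschitz delta-convex maps. It is not a lower bound for arbitrary algorithms, nor for uniform $P$-functions. We leave open whether (3) can be made polynomial under the hypotheses of Theorem 1, and whether delta-convexity can be weakened to directional differentiability.
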